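# Superefficient estimation of the marginals with the optimal constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Einmahl and Van den Akker (2010) constructed a copula such that, if it is known, continuous marginals can be estimated with a sup-norm error that is asymptotically between $1/2$ and $4$ times $\log n/n$. We construct other copulas, supported on finitely many line segments, and rank-based estimators for which the constant is exactly $1/2$, almost surely and for both marginals. The second-order term, of size $\log\log n/n$, is determined as well. For one marginal, a suitable copula gives an expected error that is eventually at most $(\log n+\gamma+\varepsilon)/(2n)$, where $\gamma$ is Euler's constant and $\varepsilon>0$ is prescribed. In the minimax sense, no copula and no estimator can improve on $\gamma$, and the constant $1/2$ cannot be attained with the original copula.

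KEYWORDS: copula, estimation of marginals, maximal spacing, minimax risk, superefficient estimation

JEL CODES: C13, C14

## 1. Introduction

Consider $n$ independent observations from a bivariate distribution with a known copula and unknown continuous marginals $F$ and $G$. For smooth copulas this knowledge can reduce the asymptotic variance of estimators of $F$ and $G$, but the rate remains $n^{-1/2}$; see Klaassen and Wellner (1997), Chen, Fan, and Tsyrennikov (2006), and Segers, Van den Akker, and Werker (2008). Einmahl and Van den Akker (2010, Theorem 3.1) found a singular copula $C^*$ and an estimator $F_n^*$ for which

$$\frac12\le\liminf_{n\to\infty}\frac n{\log n}\|F_n^*-F\|_\infty\le\limsup_{n\to\infty}\frac n{\log n}\|F_n^*-F\|_\infty\le4\quad\text{a.s.}\tag{1}$$

They showed that the error lies between $\Delta_n/2$ and $4\Delta_n$, where $\Delta_n$ is the maximal spacing of the underlying uniform sample. They also observed that the lower bound $\Delta_n/2$ holds for every estimator that concentrates on the observations. We are not aware of a later improvement of (1).

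This paper closes the gap between $1/2$ and $4$. Section 2 introduces a family of copulas $C_m$. Section 3 gives estimators of both marginals whose errors exceed half the maximal spacing by only $O(1/n)$ in expectation. For one marginal, the constant in this $O(1/n)$ term tends to zero as $m\to\infty$. For both marginals we obtain the almost sure limit $1/2$ and a law of the iterated logarithm. Section 4 shows that $\Delta_n/2$ is the minimax benchmark for arbitrary estimators, and that it was necessary to replace $C^*$.

## 2. The copula

Fix an integer $m>80$ and set

$$N=m^6,\quad M=10N,\quad s_1=m,\quad s_2=m^2,\quad p_1=1/m,\quad p_2=1-1/m.$$

The numbers $0,1/M,\dots,1$ are the *grid points*. For $i=0,\dots,M-1$, the interval $[i/M,(i+1)/M]$ is called *column* $i$ on the horizontal axis and *row* $i$ on the vertical axis. The *cell* $(i,j)$ is the product of column $i$ and row $j$. It has *type* $\tau\in\{1,2\}$ if

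$$j\equiv3i+1+5\tau\pmod{10}.$$

All other cells are *blank*. Every row and every column has $N$ cells of each type.

In a cell $(i,j)$ of type $\tau$ we place $s_\tau$ closed segments of slope $s_\tau$. Segment $h$, for $h=0,\dots,s_\tau-1$, joins

$$\Big(\frac{i+h/s_\tau}M,\frac jM\Big)\quad\text{and}\quad\Big(\frac{i+(h+1)/s_\tau}M,\frac{j+1}M\Big),$$

and carries the mass $p_\tau/(MNs_\tau)$, spread uniformly. Then

$$\text{both projections of the mass in a cell of type }\tau\text{ have constant density }p_\tau/N.\tag{2}$$

The total measure therefore has uniform marginals and defines a copula $C_m$.

We need two further properties. First, $C_m$ is invariant under the reflection $(u,v)\mapsto(1-u,1-v)$, which preserves types and maps segments to segments. Second, the segments are pairwise disjoint. This is clear within a cell, and two distinct non-blank cells cannot touch, since both satisfy $j\equiv3i+1\pmod5$. Let $\delta>0$ be the smallest max-norm distance between two segments.

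The idea of the construction is as follows. If an error in location is carried to the vertical axis along slope $m$ and back along slope $m^2$, it is divided by $m$. Moreover, every column is linked to many rows, so a long gap on one axis does not force a long gap on the other.

## 3. The estimators and their limiting behavior

Let $(X_k,Y_k)$, $k\ge1$, be i.i.d. with copula $C_m$ and marginals $F,G\in\mathcal F$, the class of continuous distribution functions. Put $U_k=F(X_k)$ and $V_k=G(Y_k)$. We ignore the null event that one of these sequences has a tie or hits a grid point.

Given $n$ observations, let $(R_k^X,R_k^Y)$ be the ranks of the $k$-th one. Let $\hat\sigma_k$ be the segment nearest to $(R_k^X/n,R_k^Y/n)$ in max-norm, with ties broken by a fixed rule. Consider the compact polytope $\Pi_n$ of all $(u_k,v_k)_{k\le n}$ such that

$$(u_k,v_k)\in\hat\sigma_k,\qquad u_k\le u_{k'}\text{ if }X_k<X_{k'},\qquad v_k\le v_{k'}\text{ if }Y_k<Y_{k'}.$$

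Let $u_l^-$ and $u_l^+$ be the minimum and maximum over $\Pi_n$ of the coordinate $u_k$ with $R_k^X=l$. Both are nondecreasing in $l$. Our estimator of $F$ is the distribution function

$$\hat F_n(x)=\begin{cases}0,&x<X_{1:n},\\ \tfrac12(u_l^-+u_{l+1}^+),&X_{l:n}\le x<X_{l+1:n},\ 1\le l<n,\\ 1,&x\ge X_{n:n}.\end{cases}$$

We define $\hat G_n$ in the same way from the $v_k$. If $\Pi_n$ is empty, we use the empirical distribution functions. The jump sizes depend only on the ranks, so the laws of the sup-norm errors do not depend on $F$ and $G$.

Let $\Delta_n$ be the largest of the $n+1$ spacings into which $U_1,\dots,U_n$ divide $[0,1]$. Our main result is as follows.

**Theorem 3.1** *Let $m>80$, let the copula be $C_m$, and let $F,G\in\mathcal F$.*

*(i) Almost surely,*

$$\lim_{n\to\infty}\frac n{\log n}\|\hat F_n-F\|_\infty=\frac12,\tag{3}$$

*and, more precisely,*

$$\liminf_{n\to\infty}\frac{2n\|\hat F_n-F\|_\infty-\log n}{\log\log n}=0,\qquad\limsup_{n\to\infty}\frac{2n\|\hat F_n-F\|_\infty-\log n}{\log\log n}=2.\tag{4}$$

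*(ii) We have $2\|\hat F_n-F\|_\infty\ge\Delta_n$ a.s. and*

$$\varepsilon_m:=\limsup_{n\to\infty}\,n\,\mathbb E\big(2\|\hat F_n-F\|_\infty-\Delta_n\big)<\infty.\tag{5}$$

*(iii) As $m\to\infty$, $\varepsilon_m\to0$.*

*Parts (i) and (ii) also hold for $\hat G_n-G$, with $\Delta_n$ computed from $V_1,\dots,V_n$.*

**Remark 1** Let $S_1,\dots,S_{n+1}$ be the spacings. They are distributed as i.i.d. exponential variables divided by their sum. By Rényi's representation of exponential order statistics, $\Delta_n$ therefore has the law of $\sum_lS_l/l$. The $S_l$ have mean $1/(n+1)$, variance at most $n^{-2}$, and negative covariances. Hence

$$n\,\mathbb E\Delta_n=\log n+\gamma+o(1),\qquad\operatorname{Var}(n\Delta_n)\le\pi^2/6,\tag{6}$$

and (5) gives $\mathbb E\|\hat F_n-F\|_\infty\le(\log n+\gamma+\varepsilon_m+o(1))/(2n)$.

**Remark 2** It is classical that $n\Delta_n-\log n$ converges weakly to the standard Gumbel law. Thus $2n\|\hat F_n-F\|_\infty-\log n$ is tight, and its weak limit points approach the Gumbel law as $m\to\infty$. We do not claim weak convergence for fixed $m$, nor part (iii) for $\hat G_n$. Transposing $C_m$ exchanges the roles of the marginals. The number of segments is very large and has not been optimized, so the theorem says little about moderate sample sizes.

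PROOF OF THEOREM 3.1: We show that an interval is at most a constant times more likely to contain no observation that can be *located* in it than to contain no observation at all. Steps 2 and 3 treat both axes. Steps 1, 4 and 5 are written for $\hat F_n$ and, except for the deduction of (iii), apply to $\hat G_n$ with the axes exchanged.

*Step 1: unresolved intervals.* Let $\mathcal P$ be a finite subset of the support of $C_m$. Call a pair $(\varphi,\psi)$ of nondecreasing maps $[0,1]\to[0,1]$ *admissible* for $\mathcal P$ if both maps fix all grid points and, for each $(u,v)\in\mathcal P$, the point $(\varphi(u),\psi(v))$ lies on the same segment as $(u,v)$.

A closed interval $J$ on the horizontal axis is *resolved* by $\mathcal P$ if some $(u,v)\in\mathcal P$ satisfies $\varphi(u)\in J$ for all admissible pairs. On the vertical axis we use $\psi(v)$ instead. The following facts are immediate:

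- A resolved interval remains resolved when $J$ or $\mathcal P$ is enlarged.
- An interval that contains no abscissa of $\mathcal P$ is unresolved, since the identity pair is admissible.

All events below can be expressed through finite systems of linear inequalities and are measurable.

Take $\mathcal P=\{(U_k,V_k):k\le n\}$. Let $W_n$ be the supremum of the lengths of the unresolved intervals that lie within a column. Let $B_n$ be the corresponding supremum for unresolved intervals that have a grid point as an endpoint. Then $D_n=\max\{W_n,2B_n\}$ is nonincreasing in $n$ and bounds the length of every unresolved interval.

Let $\Omega_n$ be the event that $(U_k,V_k)\in\hat\sigma_k$ for all $k\le n$. It occurs if the empirical distribution functions of the $U_k$ and of the $V_k$ are both within $\delta/3$ of the identity. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathbb P(\Omega_n^c)\le4e^{-2n\delta^2/9}$. We claim that

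$$\Delta_n\le2\|\hat F_n-F\|_\infty\quad\text{a.s.},\qquad\text{and}\qquad2\|\hat F_n-F\|_\infty\le D_n\quad\text{on }\Omega_n.\tag{7}$$

The first inequality is that of Einmahl and Van den Akker: $\hat F_n$ is constant while $F$ runs through a spacing.

On $\Omega_n$ the true configuration belongs to $\Pi_n$, so $F(x)\in[u_l^-,u_{l+1}^+]$ for $X_{l:n}\le x<X_{l+1:n}$. Furthermore, each element of $\Pi_n$ yields an admissible pair: set $\varphi(U_k)=u_k$ and $\psi(V_k)=v_k$, fix the grid points, and interpolate linearly. Hence an observation of rank at most $l$ can be mapped to a value at most $u_l^-$, and an observation of higher rank to a value at least $u_{l+1}^+$. All closed subintervals of $(u_l^-,u_{l+1}^+)$ are thus unresolved, and $u_{l+1}^+-u_l^-\le D_n$. On the two outer intervals the errors are $U_{1:n}$ and $1-U_{n:n}$, which are at most $B_n$. This proves (7).

*Step 2: locating a fixed position.* In Steps 2 and 3, $\mathcal P$ is a Poisson process with intensity measure $\lambda\,dC_m$, where $\lambda>0$. Fix a blank cell $(i_0,j_0)$. Let $\mathcal P'$ consist of the points of $\mathcal P$ in cells $(i,j)$ with $i\ne i_0$ and $j\ne j_0$. Define

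$$d(z)=\inf\{r\in[0,1-z]:\varphi(z+r)\ge z\text{ for all pairs admissible for }\mathcal P'\},$$

and define $d'(w)$ likewise with $\psi$. These quantities are at most the distance to the next grid point. By monotonicity, $u>z+d(z)$ implies $\varphi(u)\ge z$, and similarly for $\psi$. Writing $\langle\cdot\rangle$ for the fractional part, set for $b\in[0,1)$

$$e_i(b)=\max\Big\{d\Big(\frac{i+a}M\Big):a\in[0,1),\ \langle m^2a\rangle=b\Big\},\qquad f_j(b)=d'\Big(\frac{j+b}M\Big).$$

Let $(u,v)$ be a point of the support in a cell $(i,j)$ of type $\tau$, and let $(\varphi,\psi)$ be admissible for $\mathcal P'\cup\{(u,v)\}$. The following rules hold for all $a,b\in[0,1)$.

(A) If $z=(i+a)/M$ and $u>z+f_j(\langle s_\tau a\rangle)/s_\tau$, then $\varphi(u)\ge z$.

(B) If $w=(j+b)/M$ and $v>w+s_\tau e_i(\langle m^2b/s_\tau\rangle)$, then $\psi(v)\ge w$.

To prove (A), put $w=(j+\langle s_\tau a\rangle)/M$, so that $(z,w)$ lies on segment $\lfloor s_\tau a\rfloor$ of the cell. Since $u>z$, the point $(u,v)$ lies on this segment or on a later one. On a later one all abscissas exceed $z$, so $\varphi(u)>z$. On the same one, $v=w+s_\tau(u-z)>w+d'(w)$. Then $\psi(v)\ge w$, and therefore $\varphi(u)\ge z$.

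To prove (B), let $(u,v)$ lie on segment $h$. This segment contains $(z,w)$, where $z=(i+a)/M$ and $a=(b+h)/s_\tau$. Since $\langle m^2a\rangle=\langle m^2b/s_\tau\rangle$, we have $u=z+(v-w)/s_\tau>z+d(z)$. Then $\varphi(u)\ge z$, and therefore $\psi(v)\ge w$.

For an integer $q$ with $1\le q\le N/2$, let $e^{(q)}(b)$ be the $q$-th largest of the $e_i(b)$, $i\ne i_0$. Let $f^{(q)}(b)$ be the $q$-th largest of the $f_j(b)$, $j\ne j_0$. Put $L=m^2M^2$. We claim that, for all $r,g>0$,

$$\mathbb P\big\{f^{(q)}(b)\le m^2r,\ e^{(q)}(b)>r+g\big\}\le L^qe^{-q\lambda g/4},\tag{8}$$

$$\mathbb P\big\{e^{(q)}(\langle mb\rangle)\le r,\ f^{(q)}(b)>m(r+g)\big\}\le L^qe^{-q\lambda g/4}.\tag{9}$$

On the event in (8) there is a set $\mathcal B$ of $q$ rows, including $j_0$, outside which $f_j(b)\le m^2r$. There are also $q$ columns $i\ne i_0$, each with a position $z=(i+a)/M$ such that $\langle m^2a\rangle=b$ and $d(z)>r+g$. The last inequality implies that the window $(z+r,z+r+g]$ lies in column $i$.

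No point of $\mathcal P$ in a type 2 cell $(i,j)$ with $j\notin\mathcal B$ has its abscissa in this window. Indeed, such a point would belong to $\mathcal P'$, and (A) would give $d(z)\le r+g$. By (2), the process $\mathcal P$ thus misses a set of mass at least

$$q(N-q)p_2g/N\ge qg/4.$$

This set is determined by the columns, the positions and $\mathcal B$, for which there are at most $(m^2M)^qM^q=L^q$ choices. A union bound gives (8).

On the event in (9) there is a set $\mathcal A$ of $q$ columns, including $i_0$, outside which $e_i(\langle mb\rangle)\le r$. There are also $q$ rows $j\ne j_0$ with $d'(w)>m(r+g)$ at $w=(j+b)/M$. The window $(w+mr,w+mr+mg]$ lies in row $j$. By (B), it contains no ordinate of a point of $\mathcal P$ in a type 1 cell $(i,j)$ with $i\notin\mathcal A$. The mass missed is at least $q(N-q)p_1mg/N\ge qg/2$, and there are at most $M^{2q}\le L^q$ choices. This gives (9).

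We now iterate these bounds. For $k\ge0$ put $b_k=\langle m^kb\rangle$ and $g_k=(k+1)g$, and consider the events

$$\mathcal E_k=\{e^{(q)}(b_k)\le2g_k\},\qquad\mathcal E_k'=\{f^{(q)}(b_k)\le5mg_k\}.$$

Since $5m\le m^2$, inequality (8) with $(b_k,g_k,g_k)$ in place of $(b,r,g)$ bounds $\mathbb P(\mathcal E_k'\setminus\mathcal E_k)$. Since $2g_{k+1}\le4g_k$, inequality (9) with $(b_k,4g_k,g_k)$ bounds $\mathbb P(\mathcal E_{k+1}\setminus\mathcal E_k')$. As $\mathcal E_k$ is certain for large $k$, we obtain

$$1-\mathbb P(\mathcal E_0\cap\mathcal E_0')\le\min\Big\{1,\ 2L^q\sum_{k\ge1}e^{-kq\lambda g/4}\Big\}\le4L^qe^{-q\lambda g/4}.$$

For the last inequality, sum the series if $e^{-q\lambda g/4}\le1/2$; otherwise the right-hand side exceeds 1. Consequently the variable

$$\xi_q(b)=\lambda\max\Big\{\frac{e^{(q)}(b)}8,\frac{f^{(q)}(b)}{20m}\Big\}$$

satisfies $\mathbb P\{\xi_q(b)>x\}\le(4Le^{-x})^q$ for $x>0$. It is thus stochastically smaller than $\log(4L)$ plus an exponential variable with rate $q$, so

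$$\mathbb Ee^{\theta\xi_q(b)}\le\frac{(4L)^\theta}{1-\theta/q},\qquad0\le\theta<q.\tag{10}$$

This bound does not depend on $\lambda$, $b$, $i_0$ or $j_0$.

*Step 3: the probability of being unresolved.* We show that

$$\mathbb P\{J\text{ is not resolved by }\mathcal P\}\le\kappa e^{-\lambda|J|}\tag{11}$$

holds with $\kappa=\kappa_m$ for every interval $J$ within a column, and with $\kappa=\kappa_m'$ for every interval $J$ within a row, where

$$\kappa_m=\frac{(4L)^{80/m}}{1-80/m},\qquad\kappa_m'=\frac{(4L)^{32m^2}}{1-32/m}.$$

Since $L=100m^{14}$, we have $\kappa_m\to1$ as $m\to\infty$.

Let $J=[\alpha,\beta]$, with $\alpha<\beta$, lie in column $i_0$. Choose $j_0$ such that the cell $(i_0,j_0)$ is blank, and put $a=M\alpha-i_0$. Condition on $\mathcal P'$, which is independent of the points of $\mathcal P$ in the strip $J\times[0,1]$. By (2), the part of the strip where the hypothesis of (A) fails for $z=\alpha$ has mass at most

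$$Z=\sum_{\tau=1}^2\frac{p_\tau}{s_\tau}f^{(1)}(\langle s_\tau a\rangle).$$

As $p_\tau/s_\tau\le m^{-2}$, we have

$$2\lambda Z\le\frac12\sum_{\tau=1}^2\frac{80}m\,\xi_1(\langle s_\tau a\rangle).$$

Convexity and (10) give $\mathbb Ee^{2\lambda Z}\le\kappa_m$.

Now apply the same argument after the reflection $(u,v)\mapsto(1-u,1-v)$, using the reflection of the cell $(i_0,j_0)$. It guarantees $\varphi(u)\le\beta$ outside a part of the strip of mass at most $\bar Z$. This part and $\bar Z$ are determined by $\mathcal P'$, and $\mathbb Ee^{2\lambda\bar Z}\le\kappa_m$. Any point of $\mathcal P$ in the strip outside the two exceptional parts resolves $J$. By the Cauchy–Schwarz inequality,

$$\mathbb P\{J\text{ is not resolved by }\mathcal P\}\le\mathbb Ee^{-\lambda(|J|-Z-\bar Z)}\le\kappa_me^{-\lambda|J|}.$$

Next let $J=[\alpha,\beta]$ lie in row $j_0$. Choose $i_0$ such that the cell $(i_0,j_0)$ is blank. Put $b=M\alpha-j_0$, $b^{(\tau)}=\langle m^2b/s_\tau\rangle$ and $q=m^3$. An average of $N$ of the numbers $e_i(\cdot)$, over distinct $i\ne i_0$, is at most $e^{(q)}(\cdot)+(q/N)e^{(1)}(\cdot)$. By (2), the part of $[0,1]\times J$ where the hypothesis of (B) fails for $w=\alpha$ therefore has mass at most

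$$Z=m^2\sum_{\tau=1}^2p_\tau\Big(e^{(q)}(b^{(\tau)})+m^{-3}e^{(1)}(b^{(\tau)})\Big).$$

Here

$$2\lambda Z\le\sum_{\tau=1}^2\frac{p_\tau}2\Big(32m^2\,\xi_q(b^{(\tau)})+\frac{32}m\,\xi_1(b^{(\tau)})\Big).$$

Convexity and (10) give $\mathbb Ee^{2\lambda Z}\le\kappa_m'$. Reflection and the Cauchy–Schwarz inequality complete the proof of (11) as before.

*Step 4: proof of (ii) and (iii).* Realize $\mathcal P$ as the first $\nu$ pairs $(U_k,V_k)$, where $\nu$ is an independent Poisson variable with mean $\lambda=n-n^{2/3}$. Bernstein's inequality gives $\mathbb P\{\nu>n\}\le e^{-n^{1/3}/2}$. Since adding points preserves resolution, (11) yields

$$\mathbb P\{J\text{ is not resolved by the first }n\text{ pairs}\}\le(\kappa+o(1))e^{-t},\tag{12}$$

uniformly over intervals $J$ within a column of length $t/n$, $0<t\le4\log n$.

If $nW_n>t>1$, then some interval $[l/n,(l+t-1)/n]$ with $l\in\{0,\dots,n-1\}$ lies within a column and is unresolved. If $2nB_n>t$, then one of the $2M$ intervals of length $t/(2n)$ with a grid point as an endpoint is unresolved. Hence there is a constant $K$ such that, for large $n$ and $1<t\le4\log n$,

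$$\mathbb P\{nW_n>t\}\le Kne^{-t},\qquad\mathbb P\{2nB_n>t\}\le Ke^{-t/2}.\tag{13}$$

Fix $y>0$, put $t=\log n-y$, and write $\Gamma_n=n(2\|\hat F_n-F\|_\infty-\Delta_n)$, so that $0\le\Gamma_n\le2n$. The event $\Omega_n^c\cup\{nD_n>4\log n\}$ has probability $O(n^{-2})$, and off this event $\Gamma_n\le4\log n$. The event $\{2nB_n>t\}\cup\{nW_n>2t\}$ has probability $O(n^{-1/2})$. Up to a term $o(1)$ in $\mathbb E\Gamma_n$, we may therefore work on

$$\Omega_n\cap\{2nB_n\le t\}\cap\{nW_n\le2t\}.\tag{14}$$

Call an interval *empty* if it contains none of $U_1,\dots,U_n$. Let $\Lambda$ be $n$ times the Lebesgue measure of the set of $z$ for which $[z,z+t/n]$ lies within a column, is unresolved, and is not empty. Such an interval is empty with probability $(1-t/n)^n=(1+o(1))e^{-t}$, and empty intervals are unresolved. So (12) and Fubini's theorem give

$$\mathbb E\Lambda\le(\kappa-1+o(1))e^y.$$

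Suppose that $[\alpha,\beta]$ is unresolved, lies within a column, and satisfies $t<n(\beta-\alpha)\le2t$. All intervals $[z,z+t/n]$ with $\alpha\le z\le\beta-t/n$ are then unresolved. If those at $z<z'$ are both empty, they overlap, so $z'-z+t/n\le\Delta_n$. The $z$ that give empty intervals thus form a set of measure at most $(\Delta_n-t/n)_+$, and

$$n(\beta-\alpha)-t\le\Lambda+(n\Delta_n-t)_+.$$

On the event (14) it follows that $nD_n\le\Lambda+\max\{n\Delta_n,t\}$. By (7), on that event

$$\Gamma_n\le\Lambda+(t-n\Delta_n)_+.$$

For large $n$ we have $t\le n\mathbb E\Delta_n-y$ by (6). The inequality $(x-y)_+\le x^2/(4y)$ then gives $\mathbb E(t-n\Delta_n)_+\le\operatorname{Var}(n\Delta_n)/(4y)\le1/(2y)$. We conclude that

$$\limsup_{n\to\infty}\mathbb E\Gamma_n\le(\kappa-1)e^y+\frac1{2y}.$$

This proves (ii) for both marginals. For $\hat F_n$ we have $\kappa=\kappa_m$, and (iii) follows by letting first $m\to\infty$ and then $y\to\infty$.

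*Step 5: proof of (i).* Let $\eta>0$, $n_l=\lceil e^{\sqrt l}\rceil$ and $t_l=\log n_l+(2+\eta)\log\log n_l$. By (13),

$$\mathbb P\{n_lD_{n_l}>t_l\}=O\big(l^{-1-\eta/2}+n_l^{-1/2}\big),$$

which is summable. Moreover, $n_{l+1}/n_l=1+O(l^{-1/2})$ and $t_l=O(l^{1/2})$. By the Borel–Cantelli lemma and the monotonicity of $D_n$, almost surely, for large $l$ and $n_l\le n<n_{l+1}$,

$$nD_n\le n_{l+1}D_{n_l}\le t_l+O(1)\le\log n+(2+\eta)\log\log n+O(1).$$

Almost surely $\Omega_n$ occurs for all large $n$. Hence (7) shows that the upper limit in (4) is at most 2.

Devroye (1981) proved that, almost surely,

$$\limsup_{n\to\infty}\frac{n\Delta_n-\log n}{\log\log n}=2,\qquad\liminf_{n\to\infty}\,(n\Delta_n-\log n+\log\log\log n)\ge-\log2.$$

With (7), this shows that the upper limit in (4) equals 2 and that the lower limit is nonnegative. By (5) and (6), the ratio in (4) tends to zero in probability, and hence almost surely along a subsequence. So the lower limit is 0. Finally, (4) implies (3). □

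## 4. The lower bounds

For a known copula $C$, define the minimax risk

$$R_n(C)=\inf_T\sup_{F,G\in\mathcal F}\mathbb E\|T-F\|_\infty,$$

where $T$ ranges over all estimators based on $n$ observations. These need not be rank-based or concentrate on the observations.

The first proposition extends the bound $\Delta_n/2$ to such estimators. It rests on a known principle: for a suitable $F$, any estimator behaves almost like an invariant one; see Yu and Chow (1991) and Yu and Phadia (1992) for univariate samples. Because the copula may be singular, we give a direct proof. It uses Ramsey's theorem to obtain order invariance, a device familiar from Moran, Snir, and Manber (1985).

**Proposition 4.1** *For every copula $C$, $G\in\mathcal F$, $n\ge1$, estimator $T$ and $\eta>0$, there is an $F\in\mathcal F$ such that*

$$\mathbb P\{2\|T-F\|_\infty\ge\Delta_n-\eta\}\ge1-\eta.$$

*Consequently $\liminf_n(2nR_n(C)-\log n)\ge\gamma$ for every $C$, and*

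$$\inf_C\ \limsup_{n\to\infty}\,\big(2nR_n(C)-\log n\big)=\gamma.\tag{15}$$

The second proposition shows that no estimator attains the constant $1/2$, in the minimax sense, for the copula in (1).

**Proposition 4.2** *The copula $C^*$ of Einmahl and Van den Akker (2010) satisfies*

$$\limsup_{n\to\infty}\frac n{\log n}R_n(C^*)\ge\frac56.$$

PROOF OF PROPOSITION 4.1: We use $T$ only at positive integers $z$. Replace $T(z)$ by $\max\{T(1),\dots,T(z)\}$, truncated to $[0,1]$. The errors at the integers remain bounded by the original sup-norm error, so we may assume that $T$ is nondecreasing with values in $[0,1]$.

Fix an integer $h>n$. Let $(U_k,V_k)_{k\le n}$ be a sample from $C$, and put $Y_k=G^{-1}(V_k)$. Let $c\in\{1,\dots,h\}^n$ have distinct entries, and let $x_0,\dots,x_n$ be distinct positive integers. Define

$$t_c(x_0,\dots,x_n)=\mathbb E\big[T(x_0)\,1\{\lceil hU_k\rceil=c_k\text{ for all }k\}\big],$$

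where $T$ is computed from the data $(x_k-c_k+hU_k,\,Y_k)_{k\le n}$.

Color each $(n+1)$-element subset of $\mathbb N$ by the list of the integers $\lfloor h^{n+2}t_c\rfloor$, over all $c$ and all permutations of its increasing arrangement. There are finitely many colors. By Ramsey's theorem there are integers $z_1<\dots<z_h$ all of whose $(n+1)$-element subsets have the same color.

Let $F$ be the uniform distribution on $\bigcup_l(z_l-1,z_l]$, and now put $c_k=\lceil hU_k\rceil$. Then $F(z_l)=l/h$ and $X_k=F^{-1}(U_k)=z_{c_k}-c_k+hU_k$. Let $l,\dots,l'$ be the first longest run in $\{1,\dots,h\}$ that contains no $c_k$. It is a function of $c$, and $l'-l\ge h\Delta_n-3$.

For each $c$ with distinct entries, the tuples $(z_l,z_{c_1},\dots,z_{c_n})$ and $(z_{l'},z_{c_1},\dots,z_{c_n})$ have the same order pattern. Their values of $t_c$ thus differ by at most $h^{-n-2}$. Summing over $c$ gives

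$$\mathbb E\big[(T(z_{l'})-T(z_l))\,1\{c_1,\dots,c_n\text{ are distinct}\}\big]\le h^{-2}.$$

The $c_k$ fail to be distinct with probability at most $n^2/h$. By Markov's inequality, with probability at least $1-(n^2+1)/h$,

$$2\|T-F\|_\infty\ge\frac{l'-l}h-\big(T(z_{l'})-T(z_l)\big)\ge\Delta_n-\frac4h.$$

Taking $h$ large proves the first assertion. Hence $2R_n(C)\ge\mathbb E\Delta_n$, and the remaining assertions follow from (6) and Theorem 3.1(ii)–(iii). □

PROOF OF PROPOSITION 4.2: Under $C^*$, the variable $V$ arises from a uniform variable $U$ by flipping the binary digits in even positions. Let $C^{**}$ be the copula obtained by flipping those in odd positions instead. Given the first $k$ digits of $U$, the pair $(U,V)$ follows a copy of $C^*$ if $k$ is even, and of $C^{**}$ if $k$ is odd, scaled to a dyadic square of side $2^{-k}$.

Define distribution functions on $[0,7]$ by linear interpolation of the following values.

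| $x$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $8F_0(x)$ | 0 | 0 | 1 | 1 | 2 | 4 | 8 | 8 |
| $8G_0(x)$ | 0 | 2 | 3 | 3 | 4 | 4 | 8 | 8 |
| $8F_1(x)$ | 0 | 0 | 4 | 6 | 7 | 7 | 8 | 8 |
| $8G_1(x)$ | 0 | 0 | 4 | 4 | 5 | 5 | 6 | 8 |

Let $H_0$ and $H_1$ have copula $C^*$ and marginals $(F_0,G_0)$ and $(F_1,G_1)$, respectively. Consider the squares $[1,2]^2$, $[3,4]^2$ and $[5,6]^2$. Under $H_0$ they correspond to the initial digits $000$, $001$, $1$ of $U$ and have masses $1/8$, $1/8$, $1/2$. Under $H_1$ they correspond to $0$, $110$, $111$ and have masses $1/2$, $1/8$, $1/8$. Under both laws, the conditional distribution on each square is a scaled copy of $C^{**}$. Also, $F_1(3)-F_0(3)=5/8$.

Call a point configuration *ambiguous* if all its points lie in these squares, with equally many in the first and the third. The laws of the Poisson processes with intensities $\mu\,dH_0$ and $\mu\,dH_1$ coincide on the set of ambiguous configurations. This set has probability

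$$e^{-7\mu/8}\sum_{r\ge0}\frac{(\mu/4)^{2r}}{(r!)^2}\ge e^{-3\mu/8-o(\mu)}\qquad(\mu\to\infty),\tag{16}$$

by Stirling's formula applied to the term $r=\lfloor\mu/4\rfloor$.

Let $b=4^k$. The first $2k$ digits split $C^*$ into $b$ copies of itself. Copy $l\in\{0,\dots,b-1\}$ occupies the $l$-th dyadic interval horizontally and the $\pi(l)$-th vertically, for a permutation $\pi$. Let $\omega_0,\dots,\omega_{b-1}$ be independent fair bits, and define random $F,G\in\mathcal F$ by

$$F(7l+x)=\frac{l+F_{\omega_l}(x)}b,\qquad G(7\pi(l)+x)=\frac{\pi(l)+G_{\omega_l}(x)}b,\qquad0\le x\le7.$$

Fix $0<c<8/3$, put $n=\lfloor cb\log b\rfloor$, and draw a Poisson number of observations with mean $n+n^{2/3}$. Given the bits, the data form $b$ independent blocks. Block $l$ is a translated Poisson process with intensity $\mu\,dH_{\omega_l}$, where $\mu\sim c\log b$ as $k\to\infty$.

Since $3c/8<1$, (16) shows that some block is ambiguous with probability tending to one. If $l$ is the first ambiguous block, then $\omega_l$ is still a fair bit given the data. Any estimate of $F(7l+3)$ then has conditional expected error at least $5/(16b)$.

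An estimator for sample size $n$, which we may take to be $[0,1]$-valued, can be applied to the first $n$ of these observations. Fewer than $n$ are available only with probability $o(1/n)$. Hence

$$R_n(C^*)\ge(1-o(1))\frac5{16b}-o(1/n)=\Big(\frac{5c}{16}-o(1)\Big)\frac{\log n}n$$

as $k\to\infty$. Letting $c\uparrow8/3$ completes the proof. □
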